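# SHARING ONE GEOMETRY: THE WORST-CASE GAIN OF FINITE DETERMINISTIC SYSTEMS WITH $k$ ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost for several actions to share one latent geometry? We answer this question in the worst case, up to constant factors, for exact prediction of finite deterministic systems. Every system with $n$ states and $k\ge2$ actions has an injective encoding in $\mathbb R^m$ under which all actions have Lipschitz gain $O(n^{(k-1)/(km)})$. For almost every system of $k$ permutations, every encoding has gain at least of this order. Both constants are independent of $n$, $k$ and $m$. With a separate budget $L_i$ for each action, the worst-case threshold is $\sum_i\log^+(n/L_i^m)=\log n$. This holds up to rescaling the budgets by an absolute constant for invertible actions, and by $O(\sqrt m)$ in general. The encoding is explicit. The lower bound is a non-constructive count that covers encodings of arbitrary aspect ratio.

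## 1 INTRODUCTION

Error bounds for latent world models depend on how much their predictors expand distances (Asadi et al., 2018; Gelada et al., 2019). Anonymous (2026) showed that limiting this expansion can force dimensions that state identification does not need, because all actions are measured in the same geometry. That work determines the worst-case gain for $n$ states in a fixed dimension $m$ to be $\Theta_m(n^{1/m})$.

The system attaining this rate, however, has all $n!$ permutations as actions, whereas an agent usually has only a few. Anonymous (2026, Appendix E) leaves the case of a fixed number of actions open. The robust recurrence certificate of that work cannot settle it: at gain $L>1$, it never certifies more than $\lceil\sinh^{-2}(\ln L)\rceil$ dimensions, however large the system. We ask: how much regularity can one geometry supply, and how can it be divided among $k$ actions?

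The answer is additive. An even packing of the states gives every action gain $O(n^{1/m})$. Lowering the gain of one action to $L$ uses $\log(n/L^m)$ bits. In the worst case, and up to the factors stated below, *the geometry has $\log n$ bits to distribute*. For two typical permutations, the best achievable product of their gains is therefore of order $n^{1/m}$. Either action can have bounded gain, but the other then does no better, in order, than under a packing that ignores the dynamics.

Our contributions are:

- We determine the worst-case gain of $n$-state, $k$-action deterministic systems in $\mathbb R^m$ within absolute constant factors, for all $n,k\ge2$ and $m\ge1$.
- We determine the worst-case trade-off between separate action budgets, within an absolute factor for permutations and a factor $O(\sqrt m)$ for arbitrary maps.
- We show that at most $n!\prod_i(C_0L_i)^{mn}$ permutation systems can meet budgets $L_1,\dots,L_k$ in $\mathbb R^m$, for an absolute constant $C_0$, even when each system chooses its own encoding.

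## 2 RELATED WORK

**Gain-bounded realization.** The problem and the unrestricted-action benchmark are due to Anonymous (2026, Theorems 15 and 16). Their upper bounds use arrangements chosen independently of the transitions. For fixed $k$ and $m$, we improve that gain by a factor of order $n^{1/(km)}$ for every system, and show that no further improvement in order is possible.

**Counting sparse structures.** Graphs of bounded twin-width number at most $n!\,2^{O(n)}$ (Bonnet et al., 2021). Hendrey et al. (2023) determine the twin-width of random regular graphs, which has a different exponent from ours. Alon & Capalbo (2008) construct optimal universal graphs for maximum degree $\Delta$, with $O_\Delta(n^{2-2/\Delta})$ edges. At $\Delta=2k$, this is order $n^{1-1/k}$ edges per embedded vertex, and the same balance of counts underlies our exponent. In our problem the host is an unknown point set, and the constraints compare distances before and after a transition.

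**Geometric description length.** Encoding arguments prove optimal lower bounds for dimension reduction (Larsen & Nelson, 2017). Benjamini et al. (2026) study low-distortion bijections between random point sets. Indyk & Wagner (2017) describe Euclidean distances approximately using compressed cluster trees, at a cost that grows with the aspect ratio. We also compress a cluster tree, but we must avoid that cost, since injectivity places no bound on the aspect ratio.

**Classical tools.** We use Feige's (2000) tree volume, the separation property of nearest-neighbor tours (Rosenkrantz et al., 1977), and Minty's (1962) observation that adding a monotone map to the identity cannot contract distances. The other imported facts are stated where they are used.

## 3 THE SHARING LAW

### 3.1 Setup and demand

A *system* consists of maps $T_1,\dots,T_k:[n]\to[n]$, where $[n]=\{1,\dots,n\}$ and $n\ge2$. It is a *permutation system* if all the maps are bijective. Logarithms have base two, and $\log^+=\max\{0,\log\}$. We write $B(r)$ for the closed Euclidean ball of radius $r$ about the origin. A set is *separated* if its distinct points are at distance at least one.

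For any vector-valued map $\phi$ on the states, put $d_\phi(x,y)=\|\phi(x)-\phi(y)\|_2$. An *encoding* is an injective map $\phi:[n]\to\mathbb R^m$. The gain of action $i$ is

$$\Lambda_i(\phi)=\max_{x\ne y}\frac{d_\phi(T_ix,T_iy)}{d_\phi(x,y)}.$$

The encoding *meets budgets* $\mathbf L=(L_1,\dots,L_k)\in[1,\infty)^k$ if $\Lambda_i(\phi)\le L_i$ for all $i$. By Kirszbraun's (1934) extension theorem, this is equivalent to having an exact $L_i$-Lipschitz predictor on all of $\mathbb R^m$ for each action.

To see what a budget asks for, picture the states on a grid of side $n^{1/m}$. Neighboring states have successors within distance $L_i$. The position of a state must therefore vary regularly with the region containing its successor, and there are about $n/L_i^m$ such regions.

**Definition 1 (Demand).** *The demand of the budgets $\mathbf L$ is*

$$\mathcal D(\mathbf L)=\sum_{i=1}^k\log^+\frac{n}{L_i^m}.$$

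### 3.2 The threshold and its consequences

An encoding need not resemble a grid. It may contain clusters at many unrelated scales. In the worst case, this freedom changes the budgets by only a bounded factor.

**Theorem 2 (Sharing law).** *There is an absolute constant $C$ such that the following hold for all $n\ge2$, $k,m\ge1$ and $\mathbf L\in[1,\infty)^k$.*

*(a) If $\mathcal D(\mathbf L)\le\log n$, every system has an encoding in $\mathbb R^m$ meeting budgets $C\sqrt m\,\mathbf L$. The factor $\sqrt m$ can be omitted if $\min_iL_i\ge n^{1/(2m)}$, or if an action with the smallest budget is a permutation.*

*(b) If $\mathcal D(C\mathbf L)>\log n$, at most a fraction $2^{-n}$ of the permutation systems have an encoding in $\mathbb R^m$ meeting budgets $\mathbf L$.*

Sections 4 and 5 prove the two parts. To specialize to a common budget, define

$$W_m(n,k)=\max_{T_1,\dots,T_k}\ \inf_\phi\ \max_i\Lambda_i(\phi),$$

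where the maximum includes non-invertible systems. Equal budgets have demand exactly $\log n$ at $L=n^{(k-1)/(km)}$. For $k\ge2$, this value is at least $n^{1/(2m)}$, so part (a) applies with an absolute constant. Part (b) applies whenever $1\le L<C^{-1}n^{(k-1)/(km)}$, and a permutation never has gain below one.

**Corollary 3 (Worst-case gain).** *For all $n,k\ge2$ and $m\ge1$,*

$$C^{-1}n^{\frac{k-1}{km}}\le W_m(n,k)\le Cn^{\frac{k-1}{km}}.$$

*The lower bound holds for all but a fraction $2^{-n}$ of the permutation systems.*

In the plane, for example, the worst-case gain has order $n^{1/4}$ with two actions and $n^{3/8}$ with four. With unrestricted actions it has order $n^{1/2}$.

Let $D_L(n,k)$ be the least dimension in which every $n$-state, $k$-action system can meet the common budget $L$. Solving the same inequalities for $m$ gives the worst-case predictive realization dimension.

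**Corollary 4 (Worst-case dimension).** *For $n,k\ge2$,*

$$\frac{k-1}{k}\cdot\frac{\log n}{\log(CL)}\le D_L(n,k)\le\left\lceil\frac{k-1}{k}\cdot\frac{\log n}{\log(L/C)}\right\rceil,$$

*where the lower bound holds for $L\ge1$ and the upper bound for $L>C$.*

## 4 CONSTRUCTING A SHARED GEOMETRY

Put $s=n^{1/m}$. Replacing each $L_i$ by $\min\{L_i,s\}$ does not change the demand, so we may assume $L_1\le\dots\le L_k\le s$. If some action with the smallest budget is a permutation, list it first. With $R_i=s/L_i$, the hypothesis of Theorem 2(a) becomes

$$R_2\cdots R_k\le L_1.\tag{1}$$

The first action will determine a division of the states into cells of radius about $L_1$. Within each cell, a state's position will record where the other actions send it.

### 4.1 Separating states without contracting distances

Many states may need to record the same information, and we must separate them without bringing other states together. Given tentative positions $z(x)$, choose an injection $g$ into a finite separated set that maximizes $\sum_x\langle z(x),g(x)\rangle$. Swapping two values of $g$ cannot increase the sum, so

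$$\langle z(x)-z(y),\,g(x)-g(y)\rangle\ge0.$$

Expanding the square gives $d_{z+g}^2\ge d_z^2+d_g^2$.

**Lemma 5 (Spreading).** *Let $z:Y\to\mathbb R^m$, and let $G\subset\mathbb R^m$ be a finite separated set with $|G|\ge|Y|$. There is a map $g:Y\to G$ such that $d_{z+g}(x,y)\ge\max\{1,d_z(x,y)\}$ for all distinct $x,y\in Y$.*

A maximal separated subset of $B(r)$ has at least $r^m$ points, since the unit balls around its points cover $B(r)$.

### 4.2 One action places the cells

An *$A$-scaffold*, for $A\ge1$, consists of maps $p:[n]\to B(AR_1)$ and $f:[n]\to\{0,1\}$ with three properties. The image of $p$ is separated. Each fiber of $p$, called a *cell*, has at most $(3L_1)^m$ states. Finally, for all $x,y$,

$$d_p(T_1x,T_1y)\le A\max\{1,\ L_1d_p(x,y),\ L_1d_f(x,y)\}.\tag{2}$$

For a permutation, we fold its cycles along a path and cut the path into cells. For a general map with a large budget, we cut its trees into pieces with one exit each, and $f$ marks the exiting states. For a general map with a small budget, we arrange its successive levels along a space-filling curve. Appendix A gives these constructions.

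**Lemma 6 (Scaffolds).** *Every map $T_1$ has a $302\sqrt m$-scaffold. It has a $25$-scaffold if it is a permutation, and a $6$-scaffold if $L_1\ge\sqrt s$.*

### 4.3 The other actions fill the cells

Fix an $A$-scaffold. For $i\ge2$, rescale the location of the successor's cell:

$$v_i(x)=\frac{R_i}{5AR_1}\,p(T_ix)\in B(R_i/5).$$

If $R_i<5$, set $q_i=0$. Otherwise let $q_i(x)$ be a nearest point to $v_i(x)$ in a fixed maximal separated subset of $B(R_i/5)$. In both cases $\|q_i-v_i\|_2\le1$.

We combine these vectors as digits. Put $M_1=1$, $M_i=R_2\cdots R_i$, $z_1=0$ and

$$z_i=z_{i-1}+4M_{i-1}q_i.$$

Induction gives $\|z_i\|_2\le M_i$, because $1+4R_i/5\le R_i$ when $R_i\ge5$. For a pair with different values of $q_i$,

$$d_{z_i}\ge4M_{i-1}d_{q_i}-2M_{i-1}\ge2M_{i-1}d_{q_i}\ge\max\{d_{q_i},d_{z_{i-1}}\}.$$

For a pair with equal values, $d_{z_i}=d_{z_{i-1}}$. Now let $z=z_k+4L_1f\mathbf e$, where $\mathbf e$ is a unit vector. By (1) and the same calculation,

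$$\|z\|_2\le5L_1,\qquad d_z\ge\max\{L_1d_f,d_{q_2},\dots,d_{q_k}\}.$$

Apply Lemma 5 to $z$ within each cell, with $g$ taking values in $B(3L_1)$, and define

$$\phi=32L_1p+z+g.$$

Since $\|z+g\|_2\le8L_1$, pairs in different cells satisfy $d_\phi\ge16L_1d_p\ge d_z$. Together with Lemma 5, this shows that every pair of distinct states satisfies

$$\max\{1,L_1d_p,L_1d_f,d_{q_2},\dots,d_{q_k}\}\le d_\phi\le32L_1d_p+16L_1.\tag{3}$$

In particular, $\phi$ is injective. For $x\ne y$, inequalities (2) and (3) give $d_p(T_1x,T_1y)\le Ad_\phi(x,y)$. For $i\ge2$,

$$L_1d_p(T_ix,T_iy)=5AL_i\,d_{v_i}(x,y)\le5AL_i\bigl(d_{q_i}(x,y)+2\bigr)\le15AL_i\,d_\phi(x,y).$$

Applying the upper bound in (3) to the successors proves the following.

**Proposition 7 (Realization from a scaffold).** *Under (1), an $A$-scaffold for $T_1$ yields an encoding with $\Lambda_i(\phi)\le500AL_i$ for every $i$.*

Lemma 6 now gives Theorem 2(a). By (3), the encoding also has diameter-to-separation ratio $O(An^{1/m})$.

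## 5 COUNTING REALIZABLE SYSTEMS

The converse is a volume comparison in the space of encodings. Each realizable system will occupy a set of substantial measure, while each encoding will serve few systems.

### 5.1 Tree volume

Identify encodings that differ by a translation. Measure volume in the coordinates $\phi(j+1)-\phi(j)$, $j<n$, normalized so that the unit ball of $\mathbb R^m$ has volume one. The edge differences along any other spanning tree are related to these coordinates by a unimodular integer matrix. They therefore give the same volume, and relabeling the states preserves it.

The *tree volume* $\tau(\phi)$ is the product of the edge lengths of a minimum spanning tree. By Kruskal's algorithm, it is also the least such product over all spanning trees.

The *$r$-components* of $\phi$ are the components of the graph joining states at distance at most $r$. Let $u_\phi(x,y)\le d_\phi(x,y)$ be the least $r$ for which $x$ and $y$ share an $r$-component. Moving each cluster by a small fraction of its distance from the others leads to the neighborhood

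$$U(\phi)=\{\phi+\xi:\ d_\xi(x,y)\le u_\phi(x,y)/4\ \text{ for all }x,y\}.$$

Within $U(\phi)$, every distance changes by a factor in $[3/4,5/4]$. Appendix B proves two further properties.

**Lemma 8 (Disjoint neighborhoods).** *The set $U(\phi)$ has volume at least $(\tau(\phi)/32^n)^m$. Its relabelings $\{\zeta\circ\sigma:\zeta\in U(\phi)\}$, for distinct permutations $\sigma$, are disjoint.*

Suppose $d_\phi(\sigma(j),\sigma(j+1))\le r_j$ for all $j<n$. The corresponding relabeling lies in the set of maps whose consecutive differences have lengths at most $5r_j/4$. That set has volume $\prod_j(5r_j/4)^m$. Comparing volumes gives a count.

**Corollary 9 (Orderings with prescribed steps).** *At most $\bigl(40^n\prod_{j<n}r_j/\tau(\phi)\bigr)^m$ permutations satisfy these step bounds.*

### 5.2 Removing empty scales

Corollary 9 concerns one encoding and one list of step bounds. When the encoding varies, there are infinitely many lists, because a cluster may be arbitrarily small compared with its distance from the remaining states.

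We enlarge such clusters. This can destroy the Lipschitz inequalities, but it preserves a weaker property. An ordering that keeps re-entering an enlarged cluster may have a more irregular list of step bounds. Each extra visit also reduces the product of those bounds relative to the tree volume.

Precisely, for an integer $t\ge0$, call a permutation $\sigma$ *$t$-short* for an encoding $\zeta$ if there are integers $w\ge0$ and $\beta_1,\dots,\beta_n$, with $\beta_n=t$, such that

$$d_\zeta(\sigma(j),\sigma(j+1))\le2^{\beta_j+2}\qquad(j<n),\tag{4}$$

$$\sum_{j<n}\beta_j\le\log\tau(\zeta)+(t+6)n-w,\tag{5}$$

$$\sum_{j<n}|\beta_{j+1}-\beta_j|\le60n+2w.\tag{6}$$

The integer $w$ accounts for the extra visits. Appendix C proves that a single modified encoding works for all actions.

**Lemma 10 (Scale compression).** *For every encoding $\phi$, one can relabel the states and find an encoding $\bar\phi$ in the same dimension with the following property. For each integer $t\ge0$, every permutation of gain at most $2^t$ under $\phi$ is $t$-short for every $\zeta\in U(\bar\phi)$.*

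### 5.3 The count

Fix $t$ and $w$. Weighting each increment $a$ by $2^{-|a|/4}$ shows that the number of sequences satisfying (6) and $\beta_n=t$ is at most

$$2^{(60n+2w)/4}\Bigl(\sum_{a\in\mathbb Z}2^{-|a|/4}\Bigr)^{n-1}\le2^{19n+w/2}.$$

By (4), (5) and Corollary 9, the number of $t$-short permutations for any one encoding is therefore at most

$$\sum_{w\ge0}2^{19n+w/2}\bigl(160^n\,2^{(t+6)n-w}\bigr)^m\le2^{(t+34)mn}.\tag{7}$$

Give the space of encodings the scale-invariant measure $d\nu=d\zeta/\tau(\zeta)^m$. Let $\mathcal Z$ be the set of encodings for which the identity is $0$-short. For fixed $w$ and $\beta$, condition (4) confines $\zeta$ to volume at most $2^{m(2n+\sum_{j<n}\beta_j)}$. Condition (5) bounds the density by $2^{m(6n-w-\sum_{j<n}\beta_j)}$. Hence

$$\nu(\mathcal Z)\le\sum_{w\ge0}2^{19n+w/2}\,2^{(8n-w)m}\le2^{28mn}.\tag{8}$$

On the other hand, Lemma 8 gives $\nu(U(\bar\phi))\ge40^{-mn}\ge2^{-6mn}$ for every $\bar\phi$.

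Consider a permutation system that can meet budgets $\mathbf L$, and put $t_i=\lceil\log L_i\rceil$. After relabeling, Lemma 10 assigns it a set $U(\bar\phi)$ on which every $T_i$ is $t_i$-short. This set lies in $\mathcal Z$, since the identity has gain one. By (7), any encoding belongs to the assigned sets of at most $\prod_i2^{(t_i+34)mn}$ relabeled systems. Integrating over $\mathcal Z$ bounds the number of relabeled systems by

$$2^{34mn}\prod_i2^{(t_i+34)mn}.$$

There are $n!$ ways to undo the relabeling.

**Theorem 11 (Number of realizable systems).** *With $C_0=2^{69}$, at most*

$$n!\prod_{i=1}^k(C_0L_i)^{mn}$$

*permutation systems have an encoding in $\mathbb R^m$ meeting budgets $\mathbf L$.*

To deduce Theorem 2(b), take $C=6C_0$, which also exceeds the constants of Section 4. Discard the actions with $CL_i\ge s$, and let $k'\ge1$ actions remain. The hypothesis says that $\prod_i(CL_i)^m<n^{k'-1}$, with the product over those actions. Since $n!\ge(n/e)^n$, the realizable fraction is at most

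$$(n!)^{1-k'}\prod_i(C_0L_i)^{mn}\le\bigl(e^{k'}6^{-mk'}\bigr)^n\le2^{-n}.$$

This completes the proof of Theorem 2.

## 6 DISCUSSION AND CONCLUSION

Every finite system with few actions benefits from an encoding adapted to its transitions. In fixed dimension, the guaranteed gain improves on the unrestricted benchmark by a power of the number of states. For typical reversible systems, the actions compete for this improvement, and the sharing law describes how it can be divided.

**Scope and limitations.** The results concern finite deterministic systems and injective encodings of the current state. Structured systems, including grids, can do much better than the worst case. The lower bound does not identify an explicit hard system, and we do not determine the gain of a typical non-invertible system. The constants are large, so the theorem says little about small instances or the fine dependence on $L$ near one. We do not know whether the factor $\sqrt m$ is needed in the remaining case of Theorem 2(a).

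**Beyond exact Euclidean prediction.** Section 5 and Appendices B and C use no inner product, so the lower bound holds for any fixed norm on $\mathbb R^m$. It also tolerates uniformly small errors. Suppose an $L$-Lipschitz predictor misses each successor by at most $E$ times the minimum distance between codes. The exact transition then has gain at most $L+2E$. Thus almost every permutation system requires $L+2E\ge C^{-1}n^{(k-1)/(km)}$.

## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No claim depends on an experiment. Sections 4 and 5 and Appendices A–C contain the proofs.

## REFERENCES

Noga Alon and Michael Capalbo. Optimal universal graphs with deterministic embedding. In *SODA*, 2008.

Anonymous. Beyond state sufficiency: The dimension of gain-bounded predictive realization. Submission to ICLR 2027, 2026.

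Kavosh Asadi, Dipendra Misra, and Michael Littman. Lipschitz continuity in model-based reinforcement learning. In *ICML*, 2018.

Itai Benjamini, Mark Braverman, Elad Tzalik, and Georgii Zakharov. Matching random point sets with minimum distortion. arXiv:2611.06845, 2026.

Édouard Bonnet, Colin Geniet, Eun Jung Kim, Stéphan Thomassé, and Rémi Watrigant. Twin-width II: Small classes. In *SODA*, 2021.

Arthur R. Butz. Alternative algorithm for Hilbert's space-filling curve. *IEEE Transactions on Computers*, C-20, 1971.

Uriel Feige. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 60, 2000.

Carles Gelada, Saurabh Kumar, Jacob Buckman, Ofir Nachum, and Marc G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. In *ICML*, 2019.

Kevin Hendrey, Sergey Norin, Raphael Steiner, and Jérémie Turcotte. Twin-width of sparse random graphs. Preprint, 2023.

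Piotr Indyk and Tal Wagner. Near-optimal (Euclidean) metric compression. In *SODA*, 2017.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 1934.

Kasper Green Larsen and Jelani Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

Daniel J. Rosenkrantz, Richard E. Stearns, and Philip M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6, 1977.

Milan Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412, 1960.

## A CONSTRUCTION OF SCAFFOLDS

*Proof of Lemma 6.* We treat the three cases separately.

**Permutations.** Let $G$ be a maximal separated subset of $B(R_1)$. The open unit balls around its points cover $B(R_1)$, so joining points at distance at most two gives a connected graph. The vertices of any finite connected graph can be listed with consecutive vertices at graph distance at most three (Sekanina, 1960). List $G$ in this way, so that its steps have length at most six.

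List the states cycle by cycle, writing each cycle as $x,T_1x,T_1^{-1}x,T_1^2x,T_1^{-2}x,\dots$. Then $T_1$ moves each state at most two places in the list. Cut the list into blocks of $\lceil L_1^m\rceil$ states, allowing the last to be shorter. There are at most $\lceil R_1^m\rceil\le|G|$ blocks. Let $p$ send them to successive points of $G$, and put $f=0$. Since $d_p(x,T_1x)\le12$, condition (2) holds with $A=25$.

**Arbitrary maps with $L_1\ge\sqrt s$.** Put $b=L_1^m$, and consider the graph with arrows $x\to T_1x$. Group its weak components of size less than $b$ into cells of size in $[b,2b)$, with at most one smaller cell left over.

In every other component, choose a periodic state as root and ignore its outgoing arrow. This leaves a tree with parent map $T_1$. While some vertex has at least $b$ remaining proper descendants, choose a deepest such vertex $v$. Each child subtree has fewer than $b+1\le2b$ vertices. Remove child subtrees until their total size first reaches $b$, and make them one cell. It has fewer than $3b$ states, and every arrow leaving it ends at $v$. The final remainder forms a cell of fewer than $2b$ states, which only the root's arrow can leave.

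There are at most $2n/b+1\le(3R_1)^m$ cells. Let $p$ assign them distinct points of a separated subset of $B(3R_1)$. Put $f(x)=1$ exactly when $T_1x$ lies outside the cell of $x$. If both $p$ and $f$ agree on two states, their successors share a cell. Otherwise the maximum in (2) is at least $L_1$, while the left side is at most $6R_1\le6L_1$. Thus $A=6$ works.

**Arbitrary maps and budgets.** We first construct a separated encoding $\psi$ in $[0,144s]^m$ under which $T_1$ has gain at most $100\sqrt m$.

Let $X_0$ be the set of periodic states. Let $X_j$ consist of the states that first reach $X_0$ after $j$ steps, using only nonempty levels. Put $s_j=\lceil|X_j|^{1/m}\rceil$.

List $X_0$ as in the first case, and let $\psi_0$ place it along a unit-step Hamiltonian path of $\{0,\dots,s_0-1\}^m$. The action displaces each point by at most two, so its gain on $X_0$ is at most five. For $j\ge1$, Lemma 5 gives a separated encoding of $X_j$ of the form

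$$\psi_j=\tfrac12\psi_{j-1}\circ T_1+g_j,\qquad g_j:X_j\to\{0,\dots,s_j-1\}^m,$$

for which $T_1:X_j\to X_{j-1}$ has gain at most two. Each $\psi_j$ takes values in $[0,\rho_j]^m$, where $\rho_j=\sum_i2^{-|i-j|}s_i$. Consecutive $\rho_j$ differ by a factor of at most two, and the triangle inequality in $\ell_m$ gives

$$\Bigl(\sum_j\rho_j^m\Bigr)^{1/m}\le3\Bigl(\sum_js_j^m\Bigr)^{1/m}\le6s.$$

Let $\ell_j$ be the power of two in $[3\rho_j,6\rho_j)$. Choose a power of two $M\le144s$ with $M^m\ge2\sum_j\ell_j^m$.

The Hilbert curve is a continuous map $[0,M^m]\to[0,M]^m$ with the following property (Butz, 1971). For each power of two $\ell\le M$, it maps the aligned intervals $[a\ell^m,(a+1)\ell^m]$ onto the dyadic cubes of side $\ell$, one interval per cube.

Reserve consecutive parameter intervals of lengths $2\ell_j^m$. The $j$th contains an aligned interval, whose image is a cube $Q_j$ of side $\ell_j$. These cubes have disjoint interiors. Define $\psi$ by translating each $\psi_j$ into the middle third of $Q_j$.

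Since $\ell_{j-1}\le2\ell_j$, the reserved intervals $j-1$ and $j$ have total length at most $(8\ell_j)^m$. Their images lie in at most two touching cubes of side at most $8\ell_j$. Thus $d_\psi(x,T_1x)\le16\sqrt m\,\ell_j$ for $x\in X_j$, and this also holds for $j=0$. States in different levels $i,j$ are at distance at least $\max\{\ell_i,\ell_j\}/3\ge1$. Their distance therefore expands by at most $1+96\sqrt m$. This proves the claims about $\psi$.

Finally, round $\psi/L_1$ to nearest points of a maximal separated subset of its image. Call the result $p$, and put $f=0$. Under $\psi$, each cell is a separated subset of a ball of radius $L_1$, so it has at most $(2L_1+1)^m\le(3L_1)^m$ states. Moreover, $p$ takes values in $B(144\sqrt m\,R_1)$, and

$$d_p(T_1x,T_1y)\le2+100\sqrt m\,\bigl(d_p(x,y)+2\bigr).$$

This is a $302\sqrt m$-scaffold. □

## B TREE VOLUME AND NEAREST-NEIGHBOR PATHS

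Fix an encoding $\phi$. Let $e$ range over the edges of a minimum spanning tree, with lengths $|e|$. By Kruskal's algorithm, the number of $r$-components is

$$c(r)=1+\#\{e:|e|>r\}.\tag{B.1}$$

*Proof of Lemma 8.* For a state $x\ne1$, let $h(x)$ be the least integer $h$ such that $x$ is not the smallest element of its $2^h$-component. Let $\pi(x)$ be the smallest element of that component. The edges $\{x,\pi(x)\}$ form a spanning tree rooted at $1$, and $h$ strictly increases toward the root.

Exactly $c(2^h)-1$ of these states have $h(x)>h$. By (B.1), the numbers $h(x)$ are therefore the numbers $\lceil\log|e|\rceil$ in some order.

Suppose $d_\xi(x,\pi(x))\le2^{h(x)}/32$ for every $x\ne1$. If $2^{h-1}<u_\phi(x,y)\le2^h$, following $\pi$ takes both $x$ and $y$ to the smallest element of their $2^h$-component. Each of the two paths uses distinct levels, all at most $h$. Hence

$$d_\xi(x,y)\le2\cdot2^{h+1}/32<u_\phi(x,y)/4.$$

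All these perturbations give points of $U(\phi)$. They fill a set of volume $\prod_{x\ne1}(2^{h(x)}/32)^m$, which proves the volume bound.

For disjointness, suppose $\phi+\xi$ and $\phi+\xi'$ lie in $U(\phi)$, and that $(\phi+\xi')\circ\sigma$ is a translate of $\phi+\xi$. We show by induction on size that $\sigma$ fixes pointwise every $\sigma$-invariant component $S$, at any scale.

For $|S|\ge2$, let $r>0$ be the maximum of $u_\phi$ on $S$. Up to a constant vector, the displacement $\phi\circ\sigma-\phi$ equals $\xi-\xi'\circ\sigma$. Its values on $S$ are thus within $r/2$ of each other. They sum to zero, so each has norm at most $r/2$. Consequently, $\sigma$ preserves every $r/2$-component of $S$. These are proper subsets, so the induction applies. Taking $S=[n]$ shows that $\sigma$ is the identity. □

**Lemma 12 (Nearest-neighbor path).** *Label the states so that $j+1$ is a closest state to $j$ among $j+1,\dots,n$. Then $\prod_{j<n}d_\phi(j,j+1)\le8^n\tau(\phi)$.*

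*Proof.* The states $j$ with $d_\phi(j,j+1)>r$, together with state $n$, are pairwise more than $r$ apart. A tree of total length $\ell$ contains at most $1+2\ell/r$ such states, as one sees by walking around it. Delete the spanning-tree edges longer than $r$ and apply this bound to each remaining tree:

$$\#\{j:d_\phi(j,j+1)>r\}-\#\{e:|e|>r\}\le\frac2r\sum_{|e|\le r}|e|.$$

Integrating against $dr/r$ gives $\sum_{j<n}\ln d_\phi(j,j+1)-\ln\tau(\phi)\le2(n-1)<n\ln8$. □

## C SCALE COMPRESSION

*Proof of Lemma 10.* Rescale $\phi$ to diameter one and label the states as in Lemma 12. Put $a_j=\lceil\log d_\phi(j,j+1)\rceil\le0$ for $j<n$, and put $a_n=0$. Then

$$\sum_{j<n}a_j\le\log\tau(\phi)+4n.\tag{C.1}$$

Write $\operatorname{sep}S$ for the distance from a set of states $S$ to its complement. A *gap* is a pair $(S,h)$, with $h\in\mathbb Z$ and $2\le|S|<n$, such that under $\phi$,

$$\operatorname{diam}S\le2^{h-3},\qquad\operatorname{sep}S>2^{h+3}.$$

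There are finitely many gaps, and all have $h<0$. The set $S$ is a $2^h$-component. Thus gap sets are nested or disjoint, and those at a given level are disjoint.

Let $N$ be the number of gaps, and let $\Gamma=\sum_{(S,h)}(|S|-1)$. Let $\gamma(x,y)$ count the gaps whose sets contain both $x$ and $y$.

**Step 1: enlarging the gap sets.** We construct $\bar\phi$ such that

$$\tfrac12\,2^{\gamma}d_\phi\le d_{\bar\phi}\le2\cdot2^{\gamma}d_\phi,\qquad\log\tau(\bar\phi)\ge\log\tau(\phi)+\Gamma-n.\tag{C.2}$$

The levels at which a set $S$ forms a gap are $\lambda(S)$ consecutive integers. The defining inequalities at the lowest and highest of them give

$$2^{\lambda(S)}\operatorname{diam}S\le\operatorname{sep}(S)/32.$$

Let $P$ be a gap set or $[n]$. Its *children* are the maximal gap sets properly contained in it. By induction on $|P|$, we define an encoding $\phi_P$ of $P$ with diameter at most $2\operatorname{diam}P$. Outside the children, put $\phi_P=\phi$. On a child $S$, choose $o\in S$ and put

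$$\phi_P(x)=\phi(o)+2^{\lambda(S)}\bigl(\phi_S(x)-\phi_S(o)\bigr).$$

Under $\phi_P$, the child has diameter at most $\operatorname{sep}(S)/16$, and each of its points is within $\operatorname{sep}(S)/4$ of its original position. Distances between states of $P$ that do not share a child therefore change by a factor in $[1/2,3/2]$. Since $\operatorname{sep}S\le\operatorname{diam}P$, the diameter bound follows.

Set $\bar\phi=\phi_{[n]}$. Its restriction to $P$ is a translate of $\phi_P$ scaled by $2^{\sum_{S\supseteq P}\lambda(S)}$. Taking the smallest $P$ that contains a given pair proves the distance bounds in (C.2).

Under $\bar\phi$, each child has diameter smaller than its distance from the rest of its parent. By induction downward from $[n]$, every gap set has diameter smaller than its distance from its whole complement. A minimum spanning tree of $\bar\phi$ thus has exactly $|S|-1$ edges inside each gap set $S$. The values of $\gamma$ on its edges sum to $\Gamma$, and the product of their original lengths is at least $\tau(\phi)$. This proves the second part of (C.2).

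**Step 2: gaps account for most changes of scale.** For an integer sequence $b_1,\dots,b_n$ and an integer $h$, cut $[n]$ between $j$ and $j+1$ whenever $b_j>h$. Call the resulting intervals *$h$-runs*. A run is *nontrivial* if it has at least two elements. Put

$$V(b)=\sum_{j<n}\max\{0,b_{j+1}-b_j\}.$$

For $h<b_n$, nontrivial $h$-runs correspond, through their last steps, to the indices $j<n$ with $b_j\le h<b_{j+1}$. Since $a_n=0$ is the largest entry of $a$, the number $V(a)$ counts the nontrivial runs of $a$ over all levels $h<0$. We claim that

$$V(a)\le N+30n.\tag{C.3}$$

A nontrivial $h$-run of $a$, with $h<0$, that does not form a gap at level $h$ must have diameter greater than $2^{h-3}$ or lie within $2^{h+3}$ of another $h$-run.

In a run of the first kind, the numbers $2^{a_j}$ along its steps sum to more than $2^{h-3}$. Over all levels, the number of these runs is at most

$$\sum_{j<n}\sum_{h\ge a_j}2^{a_j-h+3}\le16n.$$

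Every $h$-run lies in one $2^{h+3}$-component, and a run of the second kind shares its component with another run. At level $h$, these runs number at most twice the difference between the number of $h$-runs and $c(2^{h+3})$. This difference is nonnegative for every $h$. By (B.1) and (C.1), its sum over $h\in\mathbb Z$ is

$$\sum_{j<n}a_j-\sum_e\bigl(\lceil\log|e|\rceil-3\bigr)\le7n.$$

The second kind thus contributes at most $14n$, which proves (C.3).

**Step 3: transporting the step bounds.** Let $\sigma$ have gain at most $2^t$ under $\phi$, and put $b_j=a_j+t$. Then $d_\phi(\sigma(j),\sigma(j+1))\le2^{b_j}$ for $j<n$.

For a gap $(S,h)$, a step with $b_j\le h$ cannot enter or leave $S$. Hence $\sigma^{-1}(S)$ is a union of some number $\kappa(S,h)\ge1$ of $h$-runs of $b$. Define

$$w=\sum_{(S,h)}\bigl(\kappa(S,h)-1\bigr),\qquad F_x(r)=r+\#\{\text{gaps }(S,h):x\in S,\ h\ge r\},$$

and put $\beta_j=F_{\sigma(j)}(b_j)$. Then $\beta_n=t$. For $j<n$, the preceding observation also gives $\beta_j=F_{\sigma(j+1)}(b_j)$. The increment $F_x(h+1)-F_x(h)$ is zero if $x$ belongs to a gap at level $h$, and one otherwise.

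*Step lengths.* Let $d=d_\phi(\sigma(j),\sigma(j+1))$. Among the gaps containing both endpoints, exactly $\beta_j-b_j$ have level at least $b_j$. The others have distinct integer levels in $[\log d,b_j)$, so there are at most $b_j-\log d$ of them. By (C.2),

$$d_{\bar\phi}(\sigma(j),\sigma(j+1))\le2^{\beta_j+1}.\tag{C.4}$$

*Their product.* A gap $(S,h)$ contributes one to $\beta_j-b_j$ for each step inside its runs. There are $|S|-\kappa(S,h)$ such steps. By (C.1) and (C.2),

$$\sum_{j<n}\beta_j=\sum_{j<n}a_j+(n-1)t+\Gamma-w\le\log\tau(\bar\phi)+(t+5)n-w.\tag{C.5}$$

*Their variation.* With $x=\sigma(j+1)$, we have $\beta_{j+1}-\beta_j=F_x(b_{j+1})-F_x(b_j)$. Therefore $V(b)-V(\beta)$ counts the pairs $(j,h)$ for which $b_j\le h<b_{j+1}$ and $\sigma(j+1)$ belongs to a gap at level $h$. Equivalently, it counts the nontrivial $h$-runs in $\sigma^{-1}(S)$, summed over all gaps $(S,h)$.

Each gap has at least $2-\kappa(S,h)$ such runs. Indeed, if $\kappa(S,h)=1$, its only run has $|S|\ge2$ elements, and otherwise the bound is trivial. Since $V(b)=V(a)$, inequality (C.3) gives

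$$V(\beta)\le V(a)-(N-w)\le30n+w.$$

Also $\beta_1\le F_{\sigma(1)}(t)=t=\beta_n$. The total decrease of $\beta$ is thus at most its total increase, which proves (6).

Finally, every $\zeta\in U(\bar\phi)$ satisfies $d_\zeta\le\frac54d_{\bar\phi}$ and $\log\tau(\zeta)\ge\log\tau(\bar\phi)-n$. Hence (C.4) and (C.5) imply (4) and (5), and $\sigma$ is $t$-short for $\zeta$. Neither the labeling nor $\bar\phi$ depends on $\sigma$ or $t$. □
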